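# Design-adapted asymmetric kernels for stable local polynomial regression of arbitrary degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial fits of high degree have small bias but can be erratic where data are sparse. It is shown that, outside a small set of evaluation points, the choice of a nonnegative kernel alone removes this instability. Let $n$ regressors and an evaluation point be drawn independently from an arbitrary distribution on $\mathbb R^d$, and let the error variance be at most $\sigma^2$. For all integers $p,k\ge1$ and $\eta\in(0,1]$, with probability at least $1-k(25p/\sqrt\eta)^d/(n+1)$, some kernel gives the fit of degree $p$ total negative weight at most $\eta$ and conditional variance at most $(1+2\eta)^2\sigma^2/k$. The kernel solves a convex program, and the order $(p/\sqrt\eta)^d$ is sharp for $p\ge2$ and fixed $d$. Three consequences follow. For Hölder smoothness $s\ge2$, the minimax integrated risk of linear smoothers with negative weight at most $\eta$ is found up to constants, and no design on the unit cube is harder in order than the uniform one. For analytic functions on the cube and fixed $\eta\in(0,1]$, the risk under the worst design has order $(\log n)^{d+1}/n$, whereas unrestricted smoothers attain $(\log n)^d/n$. Finally, every compact subset of $\mathbb R^d$ has a norming set of $O(p^d)$ points for polynomials of degree $p$.

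*JEL classification:* C13, C14

*Keywords:* Asymmetric kernel; Bias correction; Local polynomial regression; Negative weights; Polynomial mesh; Sparse design

## 1. Introduction

This paper asks whether the bias of a kernel regression estimator can be reduced to any order without making the estimator unstable where data are sparse. The question lies behind the skewing method of Choi and Hall (1998) and its extension to beta and gamma kernels by Funke and Hirukawa (2021). These authors combine three local linear fits to reach the bias order of a local cubic fit. They avoid the cubic fit itself because its moment matrix may be nearly singular. Their expansions need a positive, twice differentiable design density, and Funke and Hirukawa (2021, footnote 8) conclude from simulations that local polynomial fits call for a separate safeguard whichever kernel is used. We show that, at most evaluation points, the kernel can be that safeguard if its shape responds to the observed regressors.

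Stability must first be quantified. For an estimator $\sum_iw_iY_i$ with $\sum_iw_i=1$, we use the total negative weight. Suppose that it is at most $\eta$. Then the estimate leaves the range of the responses by at most $\eta$ times the length of that range, and changing each response by at most $\delta$ changes the estimate by at most $(1+2\eta)\delta$. Local averages have $\eta=0$. Negative weight is a convex function of the weights, so a skewed estimator is at least as stable as its least stable component.

Seifert and Gasser (1996) show that local polynomial estimators can have infinite unconditional variance. Remedies include ridging and shrinkage (Fan, 1993; Hall and Marron, 1997), interpolated data (Hall and Turlach, 1997) and asymmetric kernels (Chen, 2002). They are analyzed for a fixed degree and a regular design density. Risk bounds that need no density are available for truncated least squares (Györfi et al., 2002) and leverage-corrected least squares (Forster and Warmuth, 2002), but these methods impose no bound on negative weight. Arbour et al. (2026) penalize negative weights and derive error bounds for a given sample. On the sphere, Wu (2026) shows that the least loss of positivity in reproducing polynomials is quadratic in the ratio of the reproduced degree to the output degree.

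Our main result, Theorem 1, places no condition on the design distribution and is uniform in the degree. A stable fit of degree $p$ costs about $(p/\sqrt\eta)^d$ observations per unit of effective sample size. For fixed $\eta$ and $d$, this is the order of the number of coefficients. The guarantee concerns an evaluation point drawn from the design, and it cannot hold at every point.

Two statistical consequences follow for linear smoothers. First, Theorem 2 gives the exact order of the integrated risk, as a function of $n$ and $\eta$, for Hölder smoothness $s\ge2$. The upper bound needs only a tail condition on the design, and the lower bound holds for every bounded density. For $d=1$, $s=4$ and any fixed $\eta>0$, the order is the $n^{-8/9}$ at which skewing aims. Second, Theorem 3 shows that for analytic functions stability has a cost, namely a logarithmic factor under the worst design.

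The proofs rest on a result about norming sets, which are finite sets on which the maximum of a polynomial is comparable to its maximum on a given compact set. Kroó (2011) conjectured that $O(p^d)$ points suffice for convex bodies, and Dai and Prymak (2024) proved this. For general compact sets, the best earlier bound known to us is $O\{(p\log p)^d\}$ (Bloom et al., 2012). Theorem 4 removes the logarithm. The key step, Lemma A.2, reweights any finite set so that doubling the degree multiplies every leverage by at most $4^d$.

The surrounding steps have precedents. Differentiating a log-determinant is the device of Kiefer and Wolfowitz (1960), and the passage from a leverage ratio to a norming set follows Bos and Vianello (2019). Chebyshev polynomials are used as in Barvinok (2014), signed weights are turned into a kernel as in Elfving (1952), and subsets are peeled off repeatedly as in Agarwal et al. (2008).

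Section 2 defines the estimators and states the results, and Section 3 concludes. The Appendix contains the proofs.

Throughout, $\mathcal P_p$ denotes the polynomials on $\mathbb R^d$ of total degree at most $p$, and $|\cdot|$ is the Euclidean norm. For a weight vector $w$, $w^+$ and $w^-$ are its positive and negative parts, and $\|w\|_1$ and $\|w\|_2$ are its usual norms. The positive constants $c$ and $C$ may change between occurrences.

## 2. Estimators and Their Properties

### 2.1. The Estimator

We observe $\{(Y_i,X_i)\}_{i=1}^n$ with $X_i\in\mathbb R^d$ and wish to estimate $m(x)=E(Y_i\mid X_i=x)$. A *linear smoother* has the form $\bar m(x)=\sum_iw_iY_i$, where the weights sum to one and are Borel functions of $x,X_1,\dots,X_n$. It is *$\eta$-stable* if $\|w^-\|_1\le\eta$ always holds. Equivalently, $\|w\|_1\le1+2\eta$.

A *kernel* at $x$ is a probability vector $K=(K_1,\dots,K_n)$ computed from $x$ and the regressors. Normalized beta and gamma kernel weights are examples. The local polynomial estimate is $\hat q(x)$, where $\hat q$ minimizes $\sum_iK_i\{Y_i-q(X_i)\}^2$ over $q\in\mathcal P_p$.

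Call $K$ *$(p,\eta)$-admissible* at $x$ if
$$q(x)^2\le(1+2\eta)^2\sum_iK_i\,q(X_i)^2\qquad\text{for all }q\in\mathcal P_p.\tag{1}$$
Let $\mathbf S(x)$ be the kernel-weighted moment matrix of the monomials in $X_i-x$, and let $\mathbf e$ select the intercept. Then (1) says that $\mathbf S(x)-(1+2\eta)^{-2}\mathbf e\mathbf e^\top$ is positive semidefinite.

Under (1), evaluation at $x$ is a functional of norm at most $1+2\eta$ on $\mathcal P_p\subset L^2(K)$. Let $q_x\in\mathcal P_p$ represent it. The normal equations give $\hat q(x)=\sum_iw_iY_i$ with $w_i=K_iq_x(X_i)$, even when $\mathbf S(x)$ is singular. Since $\sum_iK_iq_x(X_i)^2\le(1+2\eta)^2$,
$$\sum_iw_iq(X_i)=q(x)\ \ (q\in\mathcal P_p),\qquad\|w\|_1\le1+2\eta,\qquad\|w\|_2^2\le(1+2\eta)^2\max_iK_i.\tag{2}$$
An admissible kernel therefore gives a stable fit that is unbiased for polynomials of degree $p$.

We choose the flattest such kernel. Given a Borel window $A\subset\mathbb R^d$, minimize $\max_iK_i$ over the admissible kernels with $K_i=0$ for $X_i\notin A$, and break ties by least Euclidean norm. This is a convex program. The reciprocal of its value is the *effective sample size* $N_{p,\eta}(x;A)$, which is set to zero if there is no such kernel. Once the indices in $A$ are fixed, these objects are semialgebraic functions of the points, so they are measurable.

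### 2.2. Convergence Properties

#### 2.2.1. Regularity Conditions

**Assumption 1.** The observations are i.i.d., the regressors have an arbitrary distribution $P$ on $\mathbb R^d$, and $Var(Y_i\mid X_i)\le\sigma^2$.

Let $X$ be an independent draw from $P$. The risk of an estimator is $R(\bar m)=E\{\bar m(X)-m(X)\}^2$. The next two conditions are used only in Theorem 2.

**Assumption 2.** For some $s\ge2$, $m$ belongs to the class $\mathcal H(s,L)$ of functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 3.** $\Theta(P):=\sum_UP(U)^{d/(2s+d)}<\infty$, where $U$ runs over the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$.

Every design on $[0,1]^d$ has $\Theta(P)\le2^d$. By Hölder's inequality, Assumption 3 also holds if $E|X|^t<\infty$ for some $t>2s$; see Kohler et al. (2009) for moment conditions of this kind. Atoms, gaps, irregular boundaries and singular distributions are all allowed.

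#### 2.2.2. The Effective Sample Size

For an integer $p\ge1$ and $\eta\in(0,1]$, put
$$M=M(p,\eta)=\left(\frac{25p}{\sqrt\eta}\right)^d.$$

**Theorem 1.** *Let $k\ge1$ be an integer and $A\subset\mathbb R^d$ a Borel set.*

*(i) Take any $n+1$ points in $\mathbb R^d$, with repetitions allowed. All but at most $kM$ of those in $A$ have a $(p,\eta)$-admissible kernel that is supported on the other points in $A$ and satisfies $\max_iK_i\le1/k$.*

*(ii) Under Assumption 1,*
$$\Pr\{X\in A,\ N_{p,\eta}(X;A)<k\}\le\frac{kM}{n+1}.$$

Taking $A=\mathbb R^d$ shows that the effective sample size is at least $\lfloor(n+1)/(2M)\rfloor$ with probability at least one half. The dependence on $p$ and $\eta$ cannot be improved, even for the uniform design.

**Proposition 1.** *Suppose that Assumption 1 holds and that $P$ is supported on $[0,1]^d$ with density at most $\bar f$. For $p\ge2$ and $\eta\in(0,1]$,*
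$$E\,N_{p,\eta}(X;\mathbb R^d)\le C\bar f\,n\left(\frac{\sqrt\eta}{p}\right)^d,$$
*where $C$ depends only on $d$.*

Let $\hat m_{p,\eta}$ be the fit with window $\mathbb R^d$, replaced by the sample mean when no admissible kernel exists. It is $\eta$-stable. Let $E_p(m)$ be the uniform distance from $m$ to $\mathcal P_p$ on the support of $P$.

**Corollary 1.** *If Assumption 1 holds and $|m|\le L$, then*
$$R(\hat m_{p,\eta})\le(2+2\eta)^2E_p(m)^2+\frac Mn\left\{4L^2+9\sigma^2(2+\log n)\right\}.$$

**Remark 1.** An exceptional set is unavoidable. Take $\dim\mathcal P_p\le n$ points on which $\mathcal P_p$ interpolates arbitrary values. Give mass $1/n$ to all but one of them, and the remaining mass to the last. With probability at least of order $\dim\mathcal P_p/n$, $X$ is an unobserved atom. Some polynomial then equals one at $X$ and vanishes on the sample, so that (1) fails for every kernel.

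#### 2.2.3. The Trade-off between Accuracy and Stability

For Hölder classes, the logarithm in Corollary 1 disappears when the window is chosen locally. Fix $\eta\in[0,1]$ and $p=\max(2,\lceil s\rceil-1)$. For $j=0,1,\dots$, set
$$\varepsilon_j=2^{-j/2},\qquad\eta_j=\max(\eta,\varepsilon_j),\qquad r_j=1/\lceil(\eta_j/\varepsilon_j)^{1/s}\rceil.$$
Let $A_j(x)$ be the cube of the form $r_j\{z+[0,1)^d\}$, $z\in\mathbb Z^d$, that contains $x$. Say that level $j$ is *available* at $x$ if $N_{p,\eta_j}\{x;A_j(x)\}\ge2^j$. This requires $2^j\le n$.

The estimator $\tilde m_\eta(x)$ is the fit at the highest available level. If $\eta_j>\eta$ at that level, its weights $w$ are replaced by $w^+/\|w^+\|_1$. If no level is available, the sample mean is used. The estimator is $\eta$-stable and requires no knowledge of $P$, $L$ or $\sigma$.

**Theorem 2.** *For $s\ge2$, $n\ge1$ and $\eta\in[0,1]$, define*
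$$\rho_n(\eta)=n^{-\frac{2s}{2s+d}}\left\{\max\left(\eta,\,n^{-\frac2{4+d}}\right)\right\}^{-\frac{d(s-2)}{2s+d}}.$$

*(i) Under Assumptions 1–3, $R(\tilde m_\eta)\le C(L^2+\sigma^2)\Theta(P)\rho_n(\eta)$, where $C$ depends only on $s$ and $d$.*

*(ii) Suppose that Assumption 1 holds with $Var(Y_i\mid X_i)=\sigma^2>0$ and that $P$ has density at most $\bar f$. Every $\eta$-stable linear smoother, even one that depends on $P$, satisfies*
$$\sup_{m\in\mathcal H(s,L)}R(\bar m)\ge c\,\rho_n(\eta),$$
*where $c>0$ depends only on $s,d,L,\sigma$ and $\bar f$.*

**Remark 2.** The constants do not depend on $\eta$, which may therefore vary with $n$. Negative weight below $n^{-2/(4+d)}$ brings no gain in order over a local average. Any fixed $\eta>0$ gives the optimal order $n^{-2s/(2s+d)}$ of Stone (1982). When $s>2$, that order is lost as soon as $\eta\to0$. For one regressor and $s=4$, the estimator is built from local cubic fits, and $\rho_n(\eta)=\min(n^{-4/5},\,n^{-8/9}\eta^{-2/9})$.

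### 2.3. A Limit Case: Analytic Regression Functions

Since Theorem 1 is uniform in $p$, the degree may diverge. For $a>0$, let $\mathcal A(a)$ consist of the functions on $[0,1]^d$ that are bounded by one and lie within uniform distance $e^{-ap}$ of $\mathcal P_p$ for every $p\ge0$. Every function analytic near the cube is a multiple of a member of such a class.

**Theorem 3.** *Let Assumption 1 hold with $Var(Y_i\mid X_i)=\sigma^2>0$. There are $c,C,n_0>0$, depending only on $a,d$ and $\sigma$, such that the following hold for $n\ge n_0$.*

*(i) Let $\eta\in(0,1]$ and $p=\lceil(\log n)/(2a)\rceil$. For every $P$ on $[0,1]^d$ and $m\in\mathcal A(a)$,*
$$R(\hat m_{p,\eta})\le C\eta^{-d/2}(\log n)^{d+1}/n.$$

*(ii) There is a design $P_n$ on $[0,1]^d$ under which every $1$-stable linear smoother satisfies*
$$\sup_{m\in\mathcal A(a)}R(\bar m)\ge c(\log n)^{d+1}/n.$$

*(iii) Without the stability requirement, some linear smoother has risk at most $C(\log n)^d/n$ for every $P$ on $[0,1]^d$ and $m\in\mathcal A(a)$.*

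In particular, the logarithm in Corollary 1 cannot be removed in general. The design in (ii) consists of many small clusters, each with a truncated Pareto right tail. A stable estimator cannot extrapolate from the bulk of a cluster to its tail, and each doubling of the distance from the bulk adds a similar amount to the risk.

### 2.4. An Extension: Norming Sets on Arbitrary Compact Sets

The geometric fact behind Theorem 1 extends from samples to compact sets.

**Theorem 4.** *For every nonempty compact $\mathcal X\subset\mathbb R^d$, integer $p\ge1$ and $\eta\in(0,1]$, there is a set $S_0\subset\mathcal X$ of at most $(25p/\sqrt\eta)^d$ points such that*
$$\max_{\mathcal X}|q|\le(1+2\eta)\max_{S_0}|q|\qquad\text{for all }q\in\mathcal P_p.$$

In the terminology of Kroó (2011), every compact subset of $\mathbb R^d$ has an optimal polynomial mesh. The constants do not depend on the set.

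## 3. Conclusion

Beta and gamma kernels adapt their shape to a known boundary. A kernel that adapts to the whole sample of regressors can stabilize a polynomial fit of any degree under any design, outside an exceptional set whose probability is bounded in Theorem 1. A fixed positive bound on negative weight costs only a constant factor for Hölder smoothness $s\ge2$, given a tail condition on the design. For analytic functions on the cube it costs a logarithmic factor under the worst design.

The risks considered here are integrated over the design, the lower bounds concern linear smoothers, and the smoothness is taken as known. The constant 25 has not been optimized, and finite-sample performance remains to be examined by simulation.

## A. Appendix

### A.1. Useful Lemmas

For finite $Z\subset\mathbb R^d$, let $H_Z(\nu)$ be the dimension of the restriction of $\mathcal P_\nu$ to $Z$. The first lemma is a standard leading-monomial argument; see Nie and Wang (2015) for sharper inequalities.

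**Lemma A.1.** *$H_Z(2\nu)\le2^dH_Z(\nu)$.*

*Proof.* Order the monomials by degree and then lexicographically. Call $u^\alpha$ standard if, on $Z$, it is not a linear combination of earlier monomials. Then $H_Z(\nu)$ counts the standard monomials of degree at most $\nu$.

Multiplication by a monomial preserves the order, so every multiple of a nonstandard monomial is nonstandard. Hence $u^{\lfloor\alpha/2\rfloor}$ is standard whenever $u^\alpha$ is, where the floor is taken coordinatewise. The map $\alpha\mapsto\lfloor\alpha/2\rfloor$ is at most $2^d$-to-one and sends degree at most $2\nu$ to degree at most $\nu$. □

For a nonempty finite set $S$ with positive masses $(\mu_u)_{u\in S}$, define the leverage
$$\Lambda_\nu(x)=\max\Big\{q(x)^2:\ q\in\mathcal P_\nu,\ \sum_{u\in S}\mu_uq(u)^2=1\Big\},\qquad x\in S.$$
It is positive because $\mathcal P_\nu$ contains the constants.

**Lemma A.2.** *For every such $S$ and every $\nu\ge1$, the masses can be chosen so that $\Lambda_{2\nu}(x)\le4^d\Lambda_\nu(x)$ for all $x\in S$.*

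*Proof.* Let the components of $\phi_\nu$ form a basis of $\mathcal P_\nu$ restricted to $S$, and put $G_\nu(\mu)=\sum_u\mu_u\phi_\nu(u)\phi_\nu(u)^\top$. This matrix is positive definite, and
$$\frac{\partial}{\partial\mu_x}\log\det G_\nu(\mu)=\phi_\nu(x)^\top G_\nu(\mu)^{-1}\phi_\nu(x)=\Lambda_\nu(x).\tag{3}$$
We show that
$$\Psi(\mu)=\log\det G_{2\nu}(\mu)-4^d\log\det G_\nu(\mu)$$
attains its maximum on $[1,\infty)^S$.

Call $B\subset S$ a basis if the vectors $\phi_\nu(u)$, $u\in B$, form a basis of $\mathbb R^{H_S(\nu)}$. By the Cauchy–Binet formula,
$$\det G_\nu(\mu)=\sum_Bc_B\prod_{u\in B}\mu_u,$$
where the sum is over bases and the coefficients $c_B>0$ do not depend on $\mu$. Thus $\log\det G_\nu(\mu)=\max_B\sum_{u\in B}\log\mu_u+O(1)$. Here $O(1)$ may depend on $S$, $\nu$ and $\phi_\nu$, but is bounded in $\mu$.

For $t\ge0$, let $Z_t=\{u\in S:\log\mu_u>t\}$. Every basis satisfies
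$$\sum_{u\in B}\log\mu_u=\int_0^\infty\#(B\cap Z_t)\,dt\le\int_0^\infty H_{Z_t}(\nu)\,dt.$$
Equality holds for the basis obtained by scanning the points in decreasing order of mass and keeping each point whose vector is independent of those already kept. Therefore
$$\log\det G_\nu(\mu)=\int_0^\infty H_{Z_t}(\nu)\,dt+O(1).$$
The same identity holds for degree $2\nu$. By Lemma A.1, and because $H_Z(\nu)\ge1$ for nonempty $Z$,
$$\Psi(\mu)\le(2^d-4^d)\int_0^\infty H_{Z_t}(\nu)\,dt+O(1)\le-\max_u\log\mu_u+O(1).$$
The continuous function $\Psi$ thus has a maximizer on $[1,\infty)^S$. Every coordinate can be increased within this domain, so every partial derivative at the maximizer is nonpositive. The claim follows from (3). □

**Lemma A.3.** *Every nonempty finite $S\subset\mathbb R^d$ has a subset $S_0$ of at most $M(p,\eta)$ points such that*
$$\max_S|q|\le(1+2\eta)\max_{S_0}|q|\qquad(q\in\mathcal P_p).\tag{4}$$
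*Moreover, every $x\in S$ has a $(p,\eta)$-admissible kernel supported on $S_0$.*

*Proof.* Put $J=\lceil d/\sqrt\eta\rceil$ and $\nu=Jp$, and take $\mu$ from Lemma A.2.

*Step 1.* By Carathéodory's theorem for cones, there are nonnegative masses $\mu'$ on a set $S_0\subset S$ of at most $H_S(4\nu)$ points that give every member of $\mathcal P_{4\nu}$ the same integral as $\mu$. Since $J\le2d/\sqrt\eta$,
$$\#S_0\le\binom{4Jp+d}{d}\le\left\{\frac{e(4Jp+d)}d\right\}^d\le\left(\frac{9ep}{\sqrt\eta}\right)^d\le M.$$

*Step 2.* Fix $x\in S$, and let $g\in\mathcal P_\nu$ attain $\Lambda_\nu(x)$. Then $\sum_u\mu'_ug(u)^2=1$. For $Q\in\mathcal P_\nu$, we have $Qg\in\mathcal P_{2\nu}$, and so
$$Q(x)^2\Lambda_\nu(x)=(Qg)(x)^2\le\Lambda_{2\nu}(x)\sum_u\mu'_uQ(u)^2g(u)^2\le\Lambda_{2\nu}(x)\max_{S_0}Q^2.$$
Hence $\max_S|Q|\le2^d\max_{S_0}|Q|$ for all $Q\in\mathcal P_\nu$.

*Step 3.* Let $q\in\mathcal P_p$ satisfy $\max_{S_0}|q|\le1$, and let $T_J$ be the Chebyshev polynomial of degree $J$. Step 2 applied to $T_J\circ q$ gives $|T_J\{q(x)\}|\le2^d$ on $S$. By concavity, $\operatorname{arsinh}\sqrt\eta\ge\sqrt\eta\,\log(1+\sqrt2)$, so that
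$$T_J(1+2\eta)=\cosh(2J\operatorname{arsinh}\sqrt\eta)\ge\tfrac12(1+\sqrt2)^{2d}>2^d.$$
As $|T_J(y)|$ increases with $|y|$ for $|y|\ge1$, we obtain $|q(x)|\le1+2\eta$. Homogeneity gives (4).

*Step 4.* By (4) and the Hahn–Banach theorem, each $x\in S$ has a vector $v\in\mathbb R^{S_0}$ with $\|v\|_1\le1+2\eta$ and $q(x)=\sum_uv_uq(u)$ for all $q\in\mathcal P_p$. Put $K_u=|v_u|/\|v\|_1$. The Cauchy–Schwarz inequality gives $q(x)^2\le\|v\|_1^2\sum_uK_uq(u)^2$, which implies (1). □

### A.2. Proof of Theorem 1

Apply Lemma A.3 to the points in $A$. Choose one index for each point of $S_0$, and remove this group of indices. Repeat with the remaining indices until $k$ groups have been removed or no index remains. At most $kM$ indices are removed.

A remaining point belonged to the set at each of the $k$ stages. It therefore has an admissible kernel on each group. Condition (1) is linear in $K$, so the average of these kernels is admissible. The groups are disjoint, so the average gives mass at most $1/k$ to each index. This proves (i).

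For (ii), apply (i) to $X_1,\dots,X_n,X$. At most $kM$ of these points lie in $A$ and have effective sample size below $k$ with respect to the other $n$ points. By exchangeability, each has the same probability of doing so. □

### A.3. Proof of Proposition 1

Let $\ell$ be the largest odd integer not exceeding $p+1$, so that $\ell\ge\max(3,p)$. For $t=\sin\vartheta$ with $|\vartheta|\le\pi/2$, define
$$F(t)=\frac{\sin\ell\vartheta}{\ell\sin\vartheta}=\frac1\ell\sum_{|j|\le(\ell-1)/2}\cos2j\vartheta.$$
This is an even polynomial in $t$ of degree $\ell-1$, with $F(0)=1$ and $|F|\le1$ on $[-1,1]$.

If $|\vartheta|\le\pi/\ell$, then $0\le F(t)\le1-c\ell^2t^2$, because $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$. Otherwise, $\ell|t|\ge2$ and $|F(t)|\le1/(\ell|t|)$. Hence there is an absolute constant $C_0$ such that $|F(t)|\le1/(1+4\eta)$ whenever $C_0\sqrt\eta/\ell\le|t|\le1$.

Let $G$ be the mass that an admissible kernel places within distance $h=C_0\sqrt{d\eta}/\ell$ of $x$. Applying (1) to the polynomial $q(u)=F(|u-x|/\sqrt d)$ gives
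$$(1+2\eta)^{-2}\le G+(1-G)(1+4\eta)^{-2},$$
and so $G\ge1/\{2(1+2\eta)^2\}\ge1/18$. The effective sample size is thus at most 18 times the number of regressors within distance $h$ of $x$. That number has expectation at most $n\bar f(2h)^d$. □

### A.4. Proof of Corollary 1

Write $N=N_{p,\eta}(X;\mathbb R^d)$, which is either zero or in $[1,n]$. If $N\ge1$, (2) bounds the absolute conditional bias by $(2+2\eta)E_p(m)$. If $N=0$, it is at most $2L$, and this event has probability at most $M/n$.

In both cases the conditional variance is at most $9\sigma^2/\max(N,1)$. By Theorem 1,
$$E\frac1{\max(N,1)}\le\frac1n+\sum_{k=2}^n\frac{\Pr(N<k)}{k(k-1)}\le\frac Mn(2+\log n).\qquad\square$$

### A.5. Proof of Theorem 2

**Part (i).** *Step 1.* Suppose that level $j$ is available at $x$, and let $w$ be its weights. They reproduce $u\mapsto|u-x|^2$ and are supported on $A_j(x)$. Hence
$$\sum_i|w_i|\,|X_i-x|^2=2\sum_iw_i^-|X_i-x|^2\le2d\,\eta_jr_j^2.$$
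They also reproduce the Taylor polynomial of $m$ at $x$ of degree $\lceil s\rceil-1$. Since $s\ge2$, the absolute conditional bias is at most
$$CL\sum_i|w_i|\,|X_i-x|^s\le CL\eta_jr_j^s\le CL\varepsilon_j.$$
By (2), the conditional variance is at most $9\sigma^22^{-j}$.

If the negative weights are removed, then $\eta_j=\varepsilon_j$. This operation changes $w$ by at most $2\varepsilon_j$ in $\ell^1$ and does not increase $\|w\|_2$. In either case, the conditional mean squared error is at most $C(L^2+\sigma^2)2^{-j}$.

*Step 2.* If $j$ is the level used, then level $j+1$ is unavailable. If the sample mean is used, then level zero is unavailable and the conditional mean squared error is at most $4L^2+\sigma^2$. It follows that
$$R(\tilde m_\eta)\le C(L^2+\sigma^2)\sum_{j\ge0}2^{-j}\Pr(\text{level $j$ is unavailable at }X).$$
Each unit cube $U$ is a union of $r_j^{-d}\le2^d(\eta_j/\varepsilon_j)^{d/s}$ windows. Applying Theorem 1 to each window bounds the last sum by
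$$C\sum_U\sum_{j\ge0}\min\left\{2^{-j}P(U),\ n^{-1}\varepsilon_j^{-d/s}\eta_j^{-d(s-2)/(2s)}\right\}.\tag{5}$$

*Step 3.* For $\alpha,\beta,\gamma>0$, summing two geometric series gives
$$\sum_{j\ge0}\min(2^{-j}\alpha,\ 2^{j\gamma}\beta)\le C_\gamma\,\alpha^{\gamma/(1+\gamma)}\beta^{1/(1+\gamma)}.$$
Using $\eta_j\ge\varepsilon_j$ and $\gamma=d/4$, the inner sum in (5) is at most $CP(U)^{d/(4+d)}n^{-4/(4+d)}$. When $\eta>0$, using $\eta_j\ge\eta$ and $\gamma=d/(2s)$ shows that it is also at most
$$CP(U)^{d/(2s+d)}\,n^{-2s/(2s+d)}\,\eta^{-d(s-2)/(2s+d)}.$$
The smaller of the two rates is $\rho_n(\eta)$, and $P(U)^{d/(4+d)}\le P(U)^{d/(2s+d)}$. Summing over $U$ proves (i).

**Part (ii).** Let $R$ be the supremum of the risk, and let $w$ be the weights at $X$. Then $0<\sigma^2E\|w\|_2^2\le R$.

For $\omega\in\mathbb R^d$, put $a_\omega=L(1+|\omega|)^{-s}/2$. Both $a_\omega\cos(\omega^\top u)$ and $a_\omega\sin(\omega^\top u)$ belong to $\mathcal H(s,L)$. Adding their squared biases gives
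$$E\Big|\sum_iw_ie^{\mathrm i\omega^\top(X_i-X)}-1\Big|^2\le2R/a_\omega^2.$$
Take square roots and average over $\omega\sim N(0,r^{-2}I_d)$, where $0<r\le1$. We obtain
$$E|1-W|\le C_1\sqrt R\,r^{-s},\qquad W:=\sum_iw_i\exp\left(-\frac{|X_i-X|^2}{2r^2}\right),$$
with $C_1$ depending only on $s,d$ and $L$.

If $4C_1\sqrt R>1$, the claim follows from $\rho_n(\eta)\le1$. Otherwise, choose
$$\theta=\max(\eta,4C_1\sqrt R)\le1,\qquad r=(4C_1\sqrt R/\theta)^{1/s},\qquad h=r\sqrt{10\theta}.$$
Then $E|1-W|\le\theta/4$.

Let $G$ be the total positive weight within distance $h$ of $X$. Beyond that distance the exponential is at most $1/(1+5\theta)$, and $\|w^+\|_1\le1+\theta$. Thus $W\le G+(1+\theta-G)/(1+5\theta)$, or
$$G\ge W-\frac{1-W+\theta}{5\theta}.$$
Hence $EG\ge1/2$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le E\|w\|_2^2\cdot E\,\#\{i:|X_i-X|\le h\}\le R\sigma^{-2}\,n\bar f(2h)^d.$$
If $\theta=4C_1\sqrt R$, this gives $R^{1+d/4}\ge c/n$. If $\theta=\eta$, it gives $R^{1+d/(2s)}\eta^{d(s-2)/(2s)}\ge c/n$. In both cases $R\ge c\rho_n(\eta)$. □

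### A.6. Proof of Theorem 3

**Part (i).** Apply Corollary 1 with $L=1$ and $E_p(m)^2\le1/n$.

**Part (ii).** *Step 1: the functions.* Let $\ell=\lfloor c_0\log n\rfloor$, with $c_0>0$ to be chosen. Put
$$Z=\{0,1/(2\ell),2/(2\ell),\dots,1/2\}^d,\qquad D=\#Z=(\ell+1)^d.$$
Let $\lambda_z$ be the tensor-product Lagrange polynomial that equals one at $z\in Z$ and zero on the rest of $Z$. The denominator of each univariate factor has absolute value
$$(2\ell)^{-\ell}\,i!\,(\ell-i)!\ge(4\ell)^{-\ell}\ell!\ge(4e)^{-\ell}$$
for some $0\le i\le\ell$. Hence $|\lambda_z|$ and $|\partial\lambda_z/\partial u_1|$ are at most $B=\ell(4e)^{d\ell}$ on the cube. Define
$$g_z(u)=(u_1-z_1)\lambda_z(u)^2,\qquad\delta=e^{-a(2d\ell+1)}B^{-2}.$$
The polynomial $\delta g_z$ has degree $2d\ell+1$ and is bounded by $e^{-a(2d\ell+1)}$, so it belongs to $\mathcal A(a)$. Choose $c_0$ so small that $D/\delta\le n^{1/32}$ for large $n$. Then also $B^2\le n^{1/32}$.

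*Step 2: the design.* Put $t_0=n^{-3/16}$ and $t_1=n^{-1/8}$, and let $e_1$ be the first coordinate vector. Let $P_n$ be the law of $z+\xi e_1$, where $z$ is uniform on $Z$ and, independently, $\xi$ has density $\kappa t_0^4t^{-5}$ on $[t_0,t_1]$.

For large $n$, the normalizing constant $\kappa$ lies in $[4,8]$, and the $D$ clusters are disjoint subsets of the cube. Moreover, $Bt_1\to0$ and $B^2t_1^2/t_0\to0$. Thus, for $t\in[t_0,t_1]$ and $z'\in Z\setminus\{z\}$,
$$t/2\le g_z(z+te_1)\le2t,\qquad|g_z(z'+te_1)|\le B^2t_1^2\le t_0/12.\tag{6}$$

*Step 3: bias or variance.* Fix $x=z+te_1$ in the support. Let $w$ be the weights at $x$, and put $b(x)=\sum_iw_ig_z(X_i)-g_z(x)$. Since $\|w\|_1\le3$,
$$\frac t2\le|b(x)|+\frac t4+\|w\|_2\Big[\sum_ig_z(X_i)^2\,\mathbf 1\{|g_z(X_i)|>t/12\}\Big]^{1/2}.$$
By (6), only the cluster at $z$ contributes to the bracket, whose expectation is at most
$$\frac nD\int_{t/24}^\infty4y^2\cdot8t_0^4y^{-5}\,dy=\frac{Cnt_0^4}{Dt^2}.$$
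Taking expectations and using the Cauchy–Schwarz inequality, we find that
$$Eb(x)^2\ge\frac{t^2}{64}\qquad\text{or}\qquad E\|w\|_2^2\ge\frac{cDt^4}{nt_0^4}.$$
Now $t^2/t_0^4\le n^{1/2}\le n\delta^2/D^2$. In either case, therefore,
$$\frac{\delta^2}D\,Eb(x)^2+\sigma^2E\|w\|_2^2\ge\frac{cDt^4}{nt_0^4}.\tag{7}$$

*Step 4: integration.* The average of the risks at the $D$ functions $\delta g_z$ is at least the $P_n$-integral of the left side of (7). It is thus at least
$$\frac{cD}n\int_{t_0}^{t_1}\frac{dt}t=\frac{cD\log n}{16n}.$$
Since $D\ge(c_0\log n)^d$, this proves (ii).

**Part (iii).** We use a leverage argument in the manner of Forster and Warmuth (2002). Take $p=\lceil(\log n)/a\rceil$ and $X_{n+1}=X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the vectors $\{q(X_i)\}_{i\le n+1}$, $q\in\mathcal P_p$, and put $h=\Pi_{n+1,n+1}$. Exchangeability gives $Eh\le\dim\mathcal P_p/(n+1)$.

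If $h\le1/2$, use the weights $w_i=\Pi_{n+1,i}/(1-h)$. They reproduce $\mathcal P_p$ and satisfy $\|w\|_2^2=h/(1-h)\le2h\le1$. Hence $\|w\|_1\le\sqrt n$, and the absolute bias is at most $(1+\sqrt n)e^{-ap}\le2/\sqrt n$.

If $h>1/2$, which has probability at most $2Eh$, use the sample mean. The resulting risk is at most $4/n+C\,Eh\le C(\log n)^d/n$. □

### A.7. Proof of Theorem 4

Take an increasing sequence of nonempty finite subsets of $\mathcal X$ with dense union, and apply Lemma A.3 to each. List each resulting subset as a $\lfloor M\rfloor$-tuple, repeating points if necessary. By compactness, a subsequence of these tuples converges. Let $S_0$ consist of the entries of the limit.

For fixed $q\in\mathcal P_p$ and $x$ in the dense union, passing to the limit in (4) gives $|q(x)|\le(1+2\eta)\max_{S_0}|q|$. Continuity extends this inequality to $\mathcal X$. □
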